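# Source Broadcasting with in-Block Memory and Feedforward over General Two-Receiver Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In source coding with feedforward, a decoder learns each source symbol after estimating it. Simeone solved the point-to-point problem for sources with in-block memory and left multi-terminal models open. In this work, a finite-alphabet source with in-block memory is sent over an arbitrary two-receiver discrete memoryless broadcast channel, and all past source symbols are fed forward to both decoders. Distortions are additive, and each position of a block is estimated either by one decoder or by both under the same requirement. The distortion region is determined without any degradedness or other ordering of the receivers. It involves superposition coding with an unbounded number of layers, but is shown to be computable. The capacity region is also found for any finite sequence of messages that are disclosed to the two decoders in turn. For the binary skew-symmetric channel, the sum capacity with $T$ alternating turns is $\log_2[(4-(T+1)^{-2})/3]$. An extension to any number of decoders is given for private demands over a class of unordered binary-input channels.

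## I. Introduction and System Model

Consider a transmitter that knows a source sequence in advance and broadcasts a forecast to two decoders. Each decoder is interested in some of the symbols, and every symbol becomes public once it has been estimated. With a single decoder, this is source coding with feedforward [2], [3]. In [1], feedforward was treated as an instance of source coding with in-block memory (iBM) and causally controllable side information. It was shown there that codetrees confined to one block are optimal, so that observations from earlier blocks can be discarded. Multi-terminal models were proposed as a further problem.

The closest multi-terminal results with feedforward concern multiple descriptions, for which a Gaussian problem was solved in [4] and an inner bound was given in [5]. Without feedforward, the set-up considered here contains the capacity problem of the general broadcast channel [6, Ch. 8]. The characterization recently proposed for that problem in [7] involves an auxiliary state, with no bound on the error caused by limiting its alphabet. Computable regions for general two-receiver channels are known for degraded message sets [8], for some patterns of message side information [9], and with non-signaling assistance [10].

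In this work, we solve the feedforward problem for every two-receiver discrete memoryless channel, under the demand structure defined below. The results are as follows.

- Proposition 1 gives the capacity region for $T$ messages that are disclosed in turn, each intended for one or both decoders.
- Proposition 2, the main result, gives the distortion region. It consists of the two single-user bounds and one sum bound. The latter is the supremum of $\sum_t\max_k I(U_t;Y_k|U^{t-1})$ over all layerings $U_1,U_2,\dots$ of one channel input.
- Proposition 3 shows that $T$ layers approach this supremum within $O(T^{-1/3}\log T)$, uniformly over channels with a given input alphabet. By Example 1, no fixed number of layers is exact.
- Proposition 4 treats any number of decoders with private demands, over binary-input channels that satisfy a single-peak condition.

In contrast to [1], the optimal scheme relies on observations from earlier blocks. It uses them to recompute past descriptions, as in the block-Markov scheme of [5], and these descriptions then serve as message side information, as in [9], [12].

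*Notation*: Alphabets are finite and logarithms are in base 2. For integers, $[a,b]=\{a,\dots,b\}$. We write $x^n=(x_1,\dots,x_n)$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. The binary entropy function is $H_2$, and $\operatorname{cav}f$ is the upper concave envelope of $f$.

### A. System Model

The system has the following elements.

- A **source** $S^n$, with $n=mL$, consists of $m$ i.i.d. blocks with an arbitrary distribution $P(s^L)$. The position of symbol $i$ within its block is $l(i)\in[1,L]$.
- The **demands** are given by a partition of $[1,L]$ into possibly empty sets $\mathcal L_0,\mathcal L_1,\mathcal L_2$. With $\mathcal N_j=\{i:l(i)\in\mathcal L_j\}$, decoder $k\in\{1,2\}$ estimates the symbols indexed by $\mathcal N_0\cup\mathcal N_k$.
- The **encoder** maps $S^n$ to the input $X^N$ of a memoryless **broadcast channel** $P(y_1,y_2|x)$. We write $I_k(p)=I(X;Y_k)$ when $X\sim p$.
- **Decoder** $k$ first receives $Y_k^N$ and then produces the estimates
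$$\hat S_{k,i}=u_{k,i}(Y_k^N,S^{i-1},\Omega),\tag{1}$$
where $\Omega$ is randomness independent of the source and the channel.

Fix nonnegative bounded distortion metrics $d_l(s_l,\hat s_l)$ and a bandwidth ratio $\kappa>0$. The metrics may be vector-valued, with inequalities read componentwise. A triple $(D_0,D_1,D_2)$ is *achievable* if, for every $\epsilon>0$ and all large $m$, there is a code with $N\le(\kappa+\epsilon)n$ and
$$\frac1n\sum_{i\in\mathcal N_j}E[d_{l(i)}(S_i,\hat S_{k,i})]\le D_j+\epsilon,\qquad k\in\{1,2\},\ j\in\{0,k\}.\tag{2}$$
Thus both decoders have the same requirement on the common positions.

The source enters the results through the functions
$$R_j(D_j)=\frac1L\min\sum_{l\in\mathcal L_j}I(S_l;\hat S_l|S^{l-1}).\tag{3}$$
The minimum is over test channels $P(\hat s_l|s^l)$ with $\frac1L\sum_{l\in\mathcal L_j}E[d_l(S_l,\hat S_l)]\le D_j$, and it is infinite if there are none. These are point-to-point feedforward rate-distortion functions; see [2] and [1, Sec. III-C].

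*Remark 1:* Controllable side information is included by taking each symbol $S_l$ to be a whole block of the model in [1], disclosed when that block ends. Then $\hat S_l$ is a joint action and decoder codetree, and $d_l$ lists its expected distortion and cost given $S_l$. Earlier side information is a function of earlier symbols, earlier codetrees and independent noise, so (1) allows for its use.

## II. Main Results

We first solve a channel coding problem with finitely many disclosures. We then derive the distortion region and show how to compute it.

A *chain* with input distribution $p$ is a collection of finite-valued variables $U^T$ such that $U^T-X-(Y_1,Y_2)$ is a Markov chain and $X\sim p$. The information that layer $t$ delivers to decoder $k$ is
$$a_{t,k}=I(U_t;Y_k|U^{t-1}).\tag{4}$$

### A. Successively Disclosed Messages

Let $M_1,\dots,M_T$ be independent uniform messages with rates $r_1,\dots,r_T$ bits per channel use, encoded together into $X^N$. At turn $t$, every decoder $k$ in a prescribed nonempty set $\mathcal A_t\subseteq\{1,2\}$ estimates $M_t$ from $(Y_k^N,M^{t-1})$. The capacity region is the closure of the set of rates for which all error probabilities can be made to vanish.

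**Proposition 1.** *For any two-receiver discrete memoryless channel, the capacity region is the set of nonnegative rates such that, for some chain $U^T$,*
$$\sum_{\tau=1}^t\sigma_\tau\ge0\ \text{ for all }t\in[1,T],\qquad\text{where }\ \sigma_t=\min_{k\in\{1,2\}}\big(a_{t,k}-r_t\,1\{k\in\mathcal A_t\}\big).\tag{5}$$
*It suffices to take $|\mathcal U_t|\le|\mathcal X|+2T$.*

All our schemes use the following form of superposition coding, which applies to any number of decoders. Divide each layer into an ordered list of *slots* with nonnegative rates. Order all slots by layer first, and then by their place within the layer. A slot of layer $t$ is *readable* by decoder $k$ if its rate, added to the rates of the later slots of that layer, is at most $a_{t,k}$.

**Lemma 1.** *Fix a chain, its slots and $\delta\in(0,1)$. There is a random code of length $N$, in which a slot of rate $w$ holds $\lfloor(1-\delta)Nw\rfloor$ bits, with the following property. A decoder that is told the contents of all earlier slots recovers any slot readable by it, with an error probability that vanishes as $N\to\infty$, uniformly in the contents.*

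*Proof:* For each value of the contents of layers $1,\dots,t$, draw a codeword $u_t^N$ according to $P(u_t|u^{t-1})$, letter by letter, given the codewords of the earlier layers. Finally draw $x^N$ according to $P(x|u^T)$.

Slots of rate zero need no decoding. For a readable slot of positive rate in layer $t$, we have $a_{t,k}>0$. The decoder knows the codewords of the earlier layers, and at most $2^{(1-\delta)Na_{t,k}}$ candidates for layer $t$ remain. Given the known codewords, each wrong candidate is independent of $Y_k^N$. Joint typicality decoding therefore succeeds by the packing lemma [6, Lemma 3.1]. By symmetry, the error probability does not depend on the contents. ∎

*Proof of Proposition 1:* Note that $\sigma_t^-\le r_t$. Give layer $t$ two slots, with rates $r_t-\sigma_t^-$ and $\sigma_t^+$ in this order. The second is readable by both decoders, since $\sigma_t^+\le a_{t,k}$. The first is readable by each $k\in\mathcal A_t$, since $r_t+\sigma_t\le a_{t,k}$.

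Place a part of $M_t$ in the first slot of layer $t$. Place the rest, of rate $\sigma_t^-$, in unused space in the second slots of earlier layers. This can be done in increasing order of $t$, because (5) gives $\sum_{\tau\le t}\sigma_\tau^-\le\sum_{\tau<t}\sigma_\tau^+$ whenever $\sigma_t<0$.

At turn $t$, a decoder in $\mathcal A_t$ knows the first slots of all earlier layers from $M^{t-1}$. It decodes their second slots in order, and then the first slot of layer $t$. It thereby obtains $M_t$. Lemma 1, with $\delta\to0$, proves achievability. Appendix A contains the converse and the cardinality bound. ∎

*Remark 2:* For $T=2$, the choice $\mathcal A_1=\{1,2\}$, $\mathcal A_2=\{1\}$ gives the region of Körner and Marton [8]. The choice $\mathcal A_1=\{2\}$, $\mathcal A_2=\{1\}$ is the setting in which one receiver knows the other's message; see [9].

### B. Distortion Region

Define
$$F(p)=\sup\sum_{t=1}^T\max\{I(U_t;Y_1|U^{t-1}),\,I(U_t;Y_2|U^{t-1})\},\tag{6}$$
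where the supremum is over all $T$ and all chains with input distribution $p$. Appending $X$ as a last layer cannot decrease the sum.

**Proposition 2.** *For the model of Sec. I-A and any two-receiver discrete memoryless channel, $(D_0,D_1,D_2)$ is achievable if and only if, for some input distribution $p$,*
$$\begin{aligned}R_0(D_0)+R_1(D_1)&\le\kappa I_1(p),\\ R_0(D_0)+R_2(D_2)&\le\kappa I_2(p),\\ R_0(D_0)+R_1(D_1)+R_2(D_2)&\le\kappa F(p).\end{aligned}\tag{7}$$

*Proof:* Suppose that (7) holds, and fix $\delta\in(0,1)$ and an integer $B$. Divide the source into $B$ segments of $n_0$ symbols, where $n_0$ is a multiple of $L$. Fewer than $BL$ symbols are left over, and they are estimated arbitrarily.

*Source codes.* For each $j$, take optimal test channels in (3). Form a random codetree $\mathbf J$ by giving every node $s^{l-1}$, with $l\in\mathcal L_j$, an independent label drawn from $P(\hat s_l|s^{l-1})$. Generate $S^L$ sequentially as follows. For $l\in\mathcal L_j$, use $P(s_l|s^{l-1},\hat s_l)$, with $\hat s_l$ the label of the current node. For other $l$, use $P(s_l|s^{l-1})$.

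The label of a node is independent of the event that the node is reached. Hence $(S^l,\hat S_l)$ has the prescribed distribution, and
$$I(S^L;\mathbf J)=\sum_{l}I(S_l;\mathbf J|S^{l-1})=\sum_{l\in\mathcal L_j}I(S_l;\hat S_l|S^{l-1})=LR_j(D_j).$$
Apply the rate-distortion theorem with codetrees as reproduction letters, as in [1]. For large $n_0$, this gives a description of $\lambda_j=\lfloor(1+\delta)n_0R_j(D_j)\rfloor$ bits that yields distortion at most $D_j+\delta$ with feedforward. The description is a deterministic function of the segment. If $R_j(D_j)=0$, a fixed sequence of codetrees suffices.

*Slots.* Choose a chain with $U_T=X$ whose sum in (6) is at least $(1-\delta)F(p)$. Give layer $t$ a first slot of rate $|a_{t,1}-a_{t,2}|$ and a second slot of rate $\min_k a_{t,k}$. The second slot is readable by both decoders, and we assign it to class 0. The first is readable by a decoder $k$ that maximizes $a_{t,k}$, and we assign it to class $k$. The total rates $w_j$ of the three classes satisfy
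$$w_0+w_k=I_k(p)\quad(k=1,2),\qquad w_0+w_1+w_2\ge(1-\delta)F(p).\tag{8}$$

Use Lemma 1 with length $N_0=\lceil\kappa n_0(1+2\delta)/(1-\delta)^2\rceil$, and let $\mu_j$ be the number of bits held by the slots of class $j$. By (7) and (8), for large $n_0$,
$$\lambda_0+\lambda_k\le\mu_0+\mu_k\quad(k=1,2),\qquad\lambda_0+\lambda_1+\lambda_2\le\mu_0+\mu_1+\mu_2.$$
We can therefore assign the bits of a segment's descriptions to slots as follows.

- If $\lambda_0\ge\mu_0$, fill class 0 with bits of description 0. Copy its remaining bits into both classes $k=1,2$, next to description $k$.
- If $\lambda_0<\mu_0$, put each description in its own class. The overflow satisfies $\sum_{k=1}^2(\lambda_k-\mu_k)^+\le\mu_0-\lambda_0$ and goes into class 0.

In both cases, the slots readable by decoder $k$ contain descriptions 0 and $k$.

*Staggering.* Number the slots $1,\dots,Q$ in their order, where $Q=2T$. We spread each segment diagonally across codewords, in the manner of [13]. Transmit $B+Q-1$ codewords, indexed by $v\in[1-Q,B-1]$. Slot $q$ of codeword $v$ carries the bits that segment $v+q$ assigns to slot $q$. Unused positions are filled with zeros.

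When a decoder reaches segment $b$, it looks for the contents of slot $q$ in codeword $b-q$. An earlier slot $q'<q$ of that codeword belongs to segment $b-q+q'<b$. The decoder has seen that segment through feedforward, so it can recompute the slot exactly. By Lemma 1, it recovers all of its readable slots for segment $b$.

There are at most $2BQ$ decoding steps, and the codebook is independent of the source. Hence some fixed codebook has vanishing total error probability as $n_0\to\infty$. Since distortions are bounded, they are at most $D_j+\delta+o(1)$. Moreover,
$$\frac Nn\to\kappa\,\frac{1+2\delta}{(1-\delta)^2}\cdot\frac{B+Q-1}{B}.$$
Choosing $\delta$ small and then $B$ large proves achievability. The converse is in Appendix A. ∎

*Remark 3:* For these demands, the channel is equivalent to three noiseless links: a common link of capacity $I_1+I_2-F$, and private links of capacities $F-I_2$ and $F-I_1$. These capacities are nonnegative by (6). The chain rule also gives $F(p)\le I(X;Y_1,Y_2)$ for every coupling of the two marginal channels. Thus $F$ never exceeds Sato's bound [11], which governs the non-signaling problem [10]. A related interpretation of Sato's bound in terms of shared and unique information is given in [14].

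### C. Computation of the Region

The number of layers in (6) is unbounded. To control it, let $k(t)=1$ for odd $t$ and $k(t)=2$ for even $t$, and define
$$F_0=0,\qquad F_t=I_{k(t)}+\operatorname{cav}\big(F_{t-1}-I_{k(t)}\big).\tag{9}$$
Since $I(U;Y_k)=I_k(p)-E[I_k(P_{X|U})]$, we have
$$F_t(p)=\sup_U\big\{I(U;Y_{k(t)})+E[F_{t-1}(P_{X|U})]\big\}.$$
For given posteriors, optimizing their weights is a linear program with $|\mathcal X|$ equality constraints, so $|\mathcal U|\le|\mathcal X|$ suffices. Iterating,
$$F_T(p)=\max_{U^T:\ |\mathcal U_t|\le|\mathcal X|}\ \sum_{t=1}^Ta_{t,k(T+1-t)}.\tag{10}$$
In particular, $F_T$ is continuous.

By Proposition 1, $C_T=\max_pF_T(p)$ is the sum capacity for $T$ turns that alternate between the decoders and end with decoder 1. Indeed, (5) bounds the sum rate by (10), and the rates $r_t=a_{t,k(T+1-t)}$ satisfy (5).

**Proposition 3.** *The function $F$ is the least nonnegative function $G$ of the input distribution for which both $G-I_1$ and $G-I_2$ are concave. There is a computable constant $c_{\mathcal X}$, depending only on $|\mathcal X|$, such that for all $p$ and $T\ge2$,*
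$$F_T(p)\le F(p)\le F_T(p)+c_{\mathcal X}\,T^{-1/3}\log T.\tag{11}$$
*In particular, $F$ is continuous and can be computed to any prescribed accuracy.*

The proof is given in Appendix B.

*Remark 4:* The use of concave envelopes for broadcast channels follows [15]. Ma and Ishwar [16] obtained a characterization of the same type for interactive source coding with unboundedly many messages. The corresponding computability question for information complexity was settled in [17].

## III. Special Cases and Examples

We now evaluate the region in several cases and extend it beyond two decoders.

### A. Lossless Reconstruction and Ordered Channels

For Hamming distortion and $D_j=0$, (3) becomes
$$R_j(0)=\frac1L\sum_{l\in\mathcal L_j}H(S_l|S^{l-1}).$$
With independent uniform symbols, (7) is thus the capacity region for one common and two private data streams whose past is disclosed to both decoders.

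By Proposition 3, $F=I_1$ for all $p$ if and only if $I_1-I_2$ is concave. This is the condition that receiver 1 be less noisy than receiver 2 [18]. One layer suffices in that case.

### B. Binary-Input Channels

For binary inputs, identify $p$ with $P(X=1)$ and set
$$\phi_k(s)=-I_k''(s),\qquad g(p,s)=\min(p,s)-ps.$$
The function $\phi_k$ is nonnegative and continuous on $(0,1)$. Since $I_k$ is continuous and vanishes at 0 and 1, we have $I_k(p)=\int_0^1g(p,s)\phi_k(s)\,ds$. For a nonempty set $\mathcal A$ of decoders, define
$$F_{\mathcal A}(p)=\int_0^1g(p,s)\max_{k\in\mathcal A}\phi_k(s)\,ds.\tag{12}$$

**Lemma 2.** *For a binary-input channel with finitely many receivers, $F_{\mathcal A}(p)$ is the supremum of $\sum_t\max_{k\in\mathcal A}a_{t,k}$ over chains with input distribution $p$. A single sequence of chains approaches this supremum for all $\mathcal A$. In particular, $F=F_{\{1,2\}}$.*

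*Proof:* The posteriors $\pi_t=P(X=1|U^t)$ form a martingale with $\pi_0=p$. Let
$$h_t(s)=E[g(\pi_{t-1},s)]-E[g(\pi_t,s)],$$
which is nonnegative because $g(\cdot,s)$ is concave. Since $a_{t,k}=E[I_k(\pi_{t-1})]-E[I_k(\pi_t)]$,
$$a_{t,k}=\int_0^1h_t(s)\phi_k(s)\,ds,\qquad\sum_{t=1}^Th_t(s)=g(p,s)-E[g(\pi_T,s)]\le g(p,s).\tag{13}$$
This proves the upper bound.

Conversely, every finite-valued martingale in the unit interval that starts at $p$ arises from a chain: take $U_t=\pi_t$ and draw $X$ as a Bernoulli$(\pi_T)$ variable. The cases $p\in\{0,1\}$ are trivial. Otherwise, choose a grid of mesh $\Delta$ that contains $0$, $p$ and $1$, and activate its interior points cyclically, one per step. The martingale moves only when it is at the active point. It then jumps to one of the two neighboring points, with its mean preserved.

Since $g(\cdot,s)$ is affine on each side of $s$, each $h_t$ vanishes outside an interval of length $2\Delta$. The walk is almost surely absorbed at 0 or 1, so $\sum_{t\le T}h_t\uparrow g(p,\cdot)$.

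Fix $\theta\in(0,1/2)$. Let $\omega$ bound the oscillation of every $\phi_k$ on subintervals of $[\theta,1-\theta]$ of length at most $2\Delta$. For every $\mathcal A$,
$$\max_{k\in\mathcal A}a_{t,k}\ge\int_\theta^{1-\theta}h_t(s)\Big(\max_{k\in\mathcal A}\phi_k(s)-2\omega\Big)ds.$$
Sum over $t$. Then let $T\to\infty$, $\Delta\to0$ and $\theta\to0$, in this order. ∎

**Example 1.** In the binary skew-symmetric channel, input 0 gives $Y_1=0$ and a uniform $Y_2$, while input 1 gives $Y_2=1$ and a uniform $Y_1$. Here
$$I_1(p)=H_2(p/2)-p,\qquad I_2(p)=I_1(1-p),\qquad\phi_1(s)=\frac1{s(2-s)\ln2}.$$
The function $F$ is concave and symmetric, and $\phi_1>\phi_2$ on $(0,1/2)$. The largest sum rate with feedforward is therefore
$$F(1/2)=\frac1{\ln2}\int_0^{1/2}\frac{ds}{2-s}=\log\frac43\approx0.4150.$$
Appendix C shows that, with $T$ alternating turns,
$$C_T=\log\frac{4-(T+1)^{-2}}3.\tag{14}$$

Thus every additional turn strictly increases the sum capacity. The value $C_1=\log(5/4)$ is the single-user capacity. The value $C_2=\log(35/27)\approx0.3744$ is the Körner–Marton outer bound on the ordinary sum capacity, evaluated in [19]. Sato's bound is $1/2$, since the two outputs together form an erasure channel. The feedforward sum capacity lies strictly between these two bounds. A similar inverse-square convergence in the number of rounds occurs for the information complexity of the AND function [20].

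### C. More than Two Decoders

Now let there be $K$ decoders with private demands. The positions are partitioned into $\mathcal L_1,\dots,\mathcal L_K$, and decoder $k$ must meet $D_k$ on $\mathcal L_k$. Call a binary-input channel *single-peaked* if, for every $s\in(0,1)$, the sequence $\phi_1(s),\dots,\phi_K(s)$ is first nondecreasing and then nonincreasing. The location of the peak may depend on $s$.

**Proposition 4.** *For private demands over a single-peaked binary-input channel, $(D_1,\dots,D_K)$ is achievable if and only if, for some $p$,*
$$\sum_{k\in\mathcal A}R_k(D_k)\le\kappa F_{\mathcal A}(p)\quad\text{for all nonempty }\mathcal A\subseteq[1,K].\tag{15}$$

*Proof:* By Lemma 2, choose a chain with $\sum_t\max_{k\in\mathcal A}a_{t,k}\ge(1-\delta)F_{\mathcal A}(p)$ for all $\mathcal A$. In layer $t$, sort the values as $a_{t,(1)}\ge\dots\ge a_{t,(K)}$ and put $a_{t,(K+1)}=0$. Give the $q$th slot of this layer the rate $a_{t,(q)}-a_{t,(q+1)}$. That slot is readable by the $q$ best decoders of the layer. Hence the slots of layer $t$ that are readable by some member of $\mathcal A$ have total rate $\max_{k\in\mathcal A}a_{t,k}$.

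Choose the source codes and $N_0$ as in Proposition 2. By (15), for large $n_0$ and every $\mathcal A$, the descriptions for the decoders in $\mathcal A$ have no more bits than the slots readable by members of $\mathcal A$. Hall's marriage theorem then assigns each description bit a distinct position readable by its decoder. The staggering step applies unchanged. The converse is in Appendix A. ∎

**Example 2.** Suppose that $K\ge2$, that all outputs are binary, and that each receiver $k$ is the unique maximizer of $\phi_j(s_k)$ over $j$ at some point $s_k$. Then no receiver is less noisy than another, and yet the channel is single-peaked when the receivers are numbered so that $s_1<\dots<s_K$.

To see this, put $y_k(s)=P(Y_k=1)$ under input $s$. This function is affine, and $1/(\phi_k\ln2)=y_k(1-y_k)/(y_k')^2$ equals $-s^2$ plus an affine function. Hence $\phi_{k+1}-\phi_k$ changes sign exactly once, from negative to positive, at a point of $(s_k,s_{k+1})$. These points increase with $k$, which proves the claim. One instance consists of the two receivers of Example 1 with a binary symmetric channel of crossover probability $0.1$ numbered between them.

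## IV. Concluding Remarks

Feedforward from earlier blocks is of no use to a single decoder. With two decoders, it allows each layer of a superposition code to be filled to the rate of the receiver that is better for that layer. We have shown that this is optimal on every two-receiver discrete memoryless channel, for the demands of Sec. I-A.

The results do not cover different requirements on a common symbol, or dependent symbols that the two decoders must estimate before either is disclosed. General channels with three or more receivers also remain open, since the converse compares receivers in pairs.

## Appendix A: Proofs of the Converses

All three converses rest on the following lemma. Its point is that the same correction terms serve both decoders, so they telescope however the decoders alternate.

**Lemma 3.** *Let $V^T-X^N-(Y_1^N,Y_2^N)$ be a Markov chain, with $V^T$ finite-valued, and let $\bar p=\frac1N\sum_iP_{X_i}$. There exist a chain $U^T$ with input distribution $\bar p$, and numbers $c_0=0$ and $c_1,\dots,c_T\ge0$, such that*
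$$\frac1NI(V_t;Y_k^N|V^{t-1})\le a_{t,k}+c_{t-1}-c_t\tag{16}$$
*for all $t$ and $k=1,2$. Equality holds for $t\ge2$.*

*Proof:* Let $\Theta$ be uniform on $[1,N]$ and independent of all other variables. Set $X=X_\Theta$, $Y_k=Y_{k,\Theta}$ and
$$U_1=(V_1,\Theta,Y_1^{\Theta-1},Y_{2,\Theta+1}^N),\qquad U_t=V_t\quad(t\ge2).$$
This is a chain because the channel is memoryless. For $t\ge1$, expanding one entropy forward and the other backward gives
$$\begin{aligned}H(Y_1^N|V^t)&=NH(Y_1|U^t)+\sum_iI(Y_{1,i};Y_{2,i+1}^N|V^t,Y_1^{i-1}),\\ H(Y_2^N|V^t)&=NH(Y_2|U^t)+\sum_iI(Y_{2,i};Y_1^{i-1}|V^t,Y_{2,i+1}^N).\end{aligned}$$
The two sums are equal by the Csiszár sum identity [6, Sec. 2.3]. Call their value $Nc_t$. Subtracting the identities for consecutive values of $t$ gives equality in (16) for $t\ge2$. For $t=1$, use $H(Y_k^N)\le NH(Y_k)$. ∎

*Converse of Proposition 1.* We first bound the alphabets. For $t=1,\dots,T$ in order and each $u^{t-1}$, reweight the values of $U_t$ while keeping $P(u_{t+1}^T,x|u^t)$ fixed. We must preserve $P(x|u^{t-1})$ and the entropies $H(Y_k|U^\tau,U^{t-1}=u^{t-1})$ for $\tau\ge t$ and $k=1,2$. By Carathéodory's theorem, $|\mathcal X|+2T$ values suffice. Relabeling them separately for each $u^{t-1}$ leaves every $a_{t,k}$ unchanged.

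Now apply Lemma 3 with $V_t=M_t$. Fano's inequality for $k\in\mathcal A_t$, and nonnegativity of mutual information otherwise, give
$$r_t1\{k\in\mathcal A_t\}-\epsilon_N\le a_{t,k}+c_{t-1}-c_t,$$
where $\epsilon_N\to0$. Thus $\sigma_t\ge c_t-c_{t-1}-\epsilon_N$, and so $\sum_{\tau\le t}\sigma_\tau\ge-T\epsilon_N$. With bounded alphabets, a subsequence of the chains converges to one that satisfies (5). The same compactness shows that the region is closed. ∎

*Converse of Proposition 2.* Take a code that satisfies (2), and put $A_{i,k}=I(S_i;Y_k^N|S^{i-1})$. Let $\tilde S_i$ denote the symbols that precede $S_i$ in its own block. If decoder $k$ estimates $S_i$, then
$$A_{i,k}\overset{(a)}{=}I(S_i;Y_k^N,S^{i-1},\Omega\,|\,\tilde S_i)\overset{(b)}{\ge}I(S_i;\hat S_{k,i}|\tilde S_i).$$
Here (a) uses the independence of the blocks and of $\Omega$, and (b) uses (1). Mutual information is convex in the test channel, so averaging over the blocks gives
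$$\sum_{i\in\mathcal N_j}A_{i,k}\ge nR_j(D_j+\epsilon),\qquad j\in\{0,k\}.\tag{17}$$

On the other hand, the chain rule and Lemma 3, applied with $T=n$ and $V_i=S_i$, give respectively
$$\sum_iA_{i,k}=I(S^n;Y_k^N)\le NI_k(\bar p),\tag{18}$$
$$\sum_i\max_kA_{i,k}\le N\Big(\sum_i\max_ka_{i,k}-c_n\Big)\le NF(\bar p).$$
Since the sets $\mathcal N_j$ are disjoint, (7) holds with $D_j+\epsilon$, $\kappa+\epsilon$ and $\bar p$. Let $\epsilon\to0$ along a sequence for which $\bar p$ converges. The functions $R_j$ are lower semicontinuous by compactness, and $F$ is continuous by Proposition 3. This proves (7). ∎

*Converse of Proposition 4.* Define $A_{i,k}$ as above. Inequality (17) with $j=k$ and inequality (18) still hold. For a pair of decoders $k,k'$, apply Lemma 3 with $V_1$ constant and $V_{i+1}=S_i$. The equality case of (16), followed by (13), gives
$$\frac1N\sum_i(A_{i,k'}-A_{i,k})^+=\sum_{t\ge2}(a_{t,k'}-a_{t,k})^+\le\int_0^1g(\bar p,s)\big(\phi_{k'}(s)-\phi_k(s)\big)^+ds.$$
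The chain depends on the pair, but $\bar p$ does not.

For $\mathcal A=\{k_1<\dots<k_r\}$, we have
$$\max_{k\in\mathcal A}A_{i,k}\le A_{i,k_1}+\sum_{j<r}(A_{i,k_{j+1}}-A_{i,k_j})^+.$$
Summing over $i$ yields
$$\frac nN\sum_{k\in\mathcal A}R_k(D_k+\epsilon)\le\int_0^1g(\bar p,s)\Big[\phi_{k_1}(s)+\sum_{j<r}\big(\phi_{k_{j+1}}(s)-\phi_{k_j}(s)\big)^+\Big]ds.$$
A subsequence of a single-peaked sequence is single-peaked, so the bracket equals $\max_{k\in\mathcal A}\phi_k(s)$. The right side is therefore $F_{\mathcal A}(\bar p)$. The function $F_{\mathcal A}$ is concave and lies between $0$ and $\sum_kI_k$, so it is continuous on the closed unit interval. Letting $\epsilon\to0$ as before proves (15). ∎

## Appendix B: Proof of Proposition 3

*Characterization.* Put $d=|\mathcal X|$; the case $d=1$ is trivial. Since $a_{t,k}\le I(U_t;X|U^{t-1})$, we have $0\le F_T\le F\le\log d$. By (9), $F_T$ is nondecreasing in $T$. Any chain, with any choice of one decoder per layer, can be made alternating by inserting constant layers. Hence $F_T\uparrow F$.

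The function $F-I_k$ is concave, being the limit of the concave functions $F_t-I_k$ with $k(t)=k$. Suppose that $G\ge0$ and that both $G-I_k$ are concave. By (9), $G\ge F_{t-1}$ implies $G\ge F_t$. Thus $G\ge F$.

To prove (11), we construct such a function $G$ close to $F_T$. We smooth two nearly equal functions, each of which satisfies one of the two concavity conditions. This is analogous to the use of switching systems in [21]. By monotonicity, it suffices to treat $T=2r$.

*Two nearly equal functions.* Let
$$G_1=\frac1r\sum_{j=1}^rF_{2j-1},\qquad G_2=\frac1r\sum_{j=1}^rF_{2j}.$$
Then $G_k-I_k$ is concave, $0\le G_1\le F_T$, and
$$0\le G_2-G_1\le\frac{\log d}r.\tag{19}$$

*A continuity estimate.* For $\eta\in(0,1)$, put $e=H_2(\eta)+\eta\log d$. For all distributions $p$ and $q$,
$$F_T((1-\eta)p+\eta q)\le F_T(p)+e,\qquad\big|I_k((1-\eta)p+\eta q)-I_k(p)\big|\le e.\tag{20}$$
To see this, take a chain for the mixture. Let $W$ indicate the component from which $X$ is drawn, with $W-X-(U^T,Y_1,Y_2)$. Then
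$$a_{t,k}\le I(U_t;W|U^{t-1})+I(U_t;Y_k|U^{t-1},W).$$
Summing bounds (10) by $H_2(\eta)+(1-\eta)F_T(p)+\eta F_T(q)$, which proves the first inequality. The same argument with the single layer $U_1=X$ bounds the increase of $I_k$. Concavity bounds its decrease by $\eta\log d$.

*Smoothing.* Let $Z$ be a random point of the simplex with density $\rho(z)\propto\prod_xz_x^3$. Extended by zero to the affine hull of the simplex, $\rho$ is twice continuously differentiable. For continuous $f$ on the simplex, define
$$\tilde f(p)=E[f((1-\eta)p+\eta Z)]=\eta^{1-d}\int f(z)\,\rho\Big(\frac{z-(1-\eta)p}\eta\Big)dz.$$
Differentiating the kernel gives, for every unit direction $v$ parallel to the simplex,
$$|\partial_v^2\tilde f|\le\beta\,\eta^{-2}\|f\|_\infty,\qquad\beta=\max_{\|v\|=1}\int|\partial_v^2\rho|.\tag{21}$$
The constant $\beta$ is computable and depends only on $d$.

Set $\Lambda=\beta\log d/(2r\eta^2)$. The following functions are concave.

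1. The function $\tilde G_k-\tilde I_k$ is concave, as an average of concave functions.
2. The function $\tilde G_1-\tilde G_2+\Lambda(1-\|p\|^2)$ is concave by (19) and (21), where $\|\cdot\|$ is the Euclidean norm.
3. The function $I_k-\tilde I_k$ is concave. For fixed $z$, let $Y'$ equal $Y_k$ with probability $1-\eta$, and otherwise be an independent output of channel $k$ under input distribution $z$. As a function of $p$, $I_k((1-\eta)p+\eta z)$ differs from $I(X;Y')$ by an affine function. Data processing gives $I(U;Y')\le I(U;Y_k)$ for all $(U,X)$, which says that $I_k(p)-I(X;Y')$ is concave. Now average over $z$.

*The upper bound.* Define
$$G=\tilde G_1+\sum_{k=1}^2(I_k-\tilde I_k+e)+\Lambda(1-\|p\|^2).$$
By (20), $0\le G\le F_T+5e+\Lambda$. Moreover,
$$\begin{aligned}G-I_1&=(\tilde G_1-\tilde I_1)+(I_2-\tilde I_2)+2e+\Lambda(1-\|p\|^2),\\ G-I_2&=(\tilde G_2-\tilde I_2)+(I_1-\tilde I_1)+2e+\big[\tilde G_1-\tilde G_2+\Lambda(1-\|p\|^2)\big].\end{aligned}$$
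Both are concave, so
$$F\le G\le F_T+5\big(H_2(\eta)+\eta\log d\big)+\frac{\beta\log d}{T\eta^2}.$$
Taking $\eta=T^{-1/3}$ proves (11). Continuity of $F$ follows from uniform convergence. ∎

## Appendix C: Proof of (14)

Let $\Phi_t(s)=F_t(s)$ for odd $t$ and $\Phi_t(s)=F_t(1-s)$ for even $t$. By the symmetry of the channel, (9) becomes
$$\Phi_t=I_1+\operatorname{cav}f_t,\qquad f_t(s)=\Phi_{t-1}(1-s)-I_1(s).$$
For $t\ge1$, define
$$\gamma_t=\frac12\log\Big[\frac43\Big(1-\frac1{(t+1)^2}\Big)\Big],\qquad z_t=\frac{t+2}{2t+1}>\frac12.$$
We show by induction that
$$\Phi_t(s)=\begin{cases}I_1(s)+\gamma_ts,&0\le s\le z_t,\\ \Phi_{t-1}(1-s),&z_t\le s\le1.\end{cases}\tag{22}$$

For $t=1$, this holds because $\Phi_1=I_1$, $\gamma_1=0$ and $z_1=1$. Let $t\ge2$. By the induction hypothesis,
$$f_t(s)=I_2(s)-I_1(s)+\gamma_{t-1}(1-s)\quad\text{for }s\ge1-z_{t-1}.$$
This expression is convex for $s\le1/2$ and concave for $s\ge1/2$.

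The tangent to $I_2-I_1$ at a point $z$ takes the values
$$-\frac12\log\frac{4(1-z^2)}{(2-z)^2}\ \text{ at }s=0,\qquad\frac12\log\frac{4z(2-z)}{(1+z)^2}\ \text{ at }s=1.$$
For $z=z_t$, these values are $-\gamma_{t-1}$ and $\gamma_t$. The tangent to $f_t$ at $z_t$ is therefore the line $\gamma_ts$. This line lies above $f_t$ on the whole interval:

- For $s\ge1/2$, this follows from concavity.
- For $s\le1-z_{t-1}$ and $t\ge3$, the induction hypothesis gives $f_t(s)=\gamma_{t-2}s\le\gamma_ts$. For $t=2$, this range is the single point $0$, where $f_t$ vanishes.
- Between these two ranges, it follows from convexity.

Since $f_t(0)=0$, the envelope $\operatorname{cav}f_t$ equals $\gamma_ts$ up to $z_t$ and equals $f_t$ beyond it. This proves (22), together with the bound $\Phi_t(s)\le I_1(s)+\gamma_ts$ for all $s$.

Finally, $H_2(s/2)-(1-\gamma_T)s$ has maximum $\log(1+w)$, where $w=4^{\gamma_T-1}<1/3$. The maximum is attained at $s=2w/(1+w)<1/2<z_T$. Hence
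$$C_T=\log(1+w)=\log\frac{4-(T+1)^{-2}}3.\qquad∎$$
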